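\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}
\title{Last-iterate convergence of stochastic momentum methods under arbitrary step size and momentum schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic heavy ball and Nesterov momentum are known to converge in the last iterate on smooth non-convex problems when the momentum factor is constant or follows a special rule. We treat all step sizes $\eta_t>0$ and all momentum factors $\mu_t\in[0,1]$, with no monotonicity or regularity assumption. Four explicit conditions on the schedule are necessary and sufficient for last-iterate convergence together with the classical gradient bound of stochastic gradient descent, uniformly in the starting index. Three of them are already necessary for last-iterate convergence in dimension one. The fourth excludes resonance with a quadratic. Convergence holds almost surely and in mean square. Examples show that rounding the step sizes can destroy convergence, and that with restarts convergence can depend on whether a ratio of two periods is irrational.
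\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns the problem
\begin{equation}
\min_{x\in\R^d} f(x):=\E_\omega[\ell(x,\omega)],
\end{equation}
where $f$ is smooth, bounded below by $f^*$ and possibly non-convex. Stochastic gradient descent (SGD) iterates $x_{t+1}=x_t-\eta_tg_t$, where $g_t=\nabla f(x_t)+\xi_t$ is an unbiased estimate of the gradient. Under the Robbins--Monro conditions \cite{RM}
\begin{equation}\label{eq:RM}
\sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty,
\end{equation}
it has two classical guarantees. The gradient at the last iterate tends to zero \cite{BT}, and $\sum_t\eta_t\E\|\nabla f(x_t)\|^2$ is bounded in terms of the initial gap and the noise \cite{GL}.

In practice SGD is combined with heavy ball \cite{Polyak} or Nesterov \cite{Nesterov} momentum. Xu et al.\ \cite{Xu} studied a stochastic unified momentum (SUM) method containing both. For a constant momentum factor $\mu<1$, they proved that
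\begin{equation}\label{eq:last}
\lim_{t\to\infty}\E\|\nabla f(x_t)\|=0
\end{equation}
and that $\E f(x_t)$ converges, assuming \eqref{eq:RM}, $\eta_{t-1}/\eta_t\to1$ and $\E\|g_t\|^2\le G^2$. For constant momentum, almost sure versions are given in \cite{LY,QMM}. Square summability is relaxed in \cite{Jin22,Jin25} under further assumptions on the problem.

Less is known when the momentum varies. Vidyasagar \cite{Vid} obtains $\liminf\|\nabla f(x_t)\|=0$ for slowly varying factors bounded away from one. Gitman et al.\ \cite{Gitman} obtain the same conclusion for factors that tend to zero, or that tend slowly to one under bounded noise. Gadat et al.\ \cite{GPS} and Barakat et al.\ \cite{BBHS} prove convergence on coercive objectives for schedules that discretize particular differential equations. These are sufficient conditions for special families of schedules, which leaves two questions.
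\begin{itemize}
\item[1)] Exactly which sequences $(\eta_t,\mu_t)$ preserve the two guarantees of SGD?
\item[2)] Is the answer determined by the orders of magnitude of $\eta_t$ and $1-\mu_t$?
\end{itemize}

We answer both questions. Our contributions are the following.
\begin{itemize}
\item Under conditions (C1)--(C4) of Section 2, we prove that $\E\sup_{t\ge n}\|\nabla f(x_t)\|^2\to0$ and that the gradient bound of SGD holds (Theorem \ref{thm:suff}). This contains the theorem of \cite{Xu}, without its ratio condition and its bound on $\E\|g_t\|^2$.
\item Among all schedules, these conditions are also necessary (Theorem \ref{thm:char}). Conditions (C1)--(C3) are necessary even for \eqref{eq:last} alone, on one-dimensional problems satisfying the assumptions of \cite{Xu}.
\item The answer to the second question is no. Rounding a convergent step size sequence to powers of two can make it fail, and restarted momentum can converge or fail for arithmetic reasons.
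\end{itemize}
One case is not settled. If (C1)--(C3) hold and (C4) fails, we prove that the gradient bound fails, but we do not decide in general whether \eqref{eq:last} alone survives.

Section 2 describes the method and the conditions, Section 3 contains the theorems and their proofs, Section 4 gives examples, and Section 5 concludes.

\medskip
\noindent{\bf Notations.} The norm is Euclidean, and $\E_t$ is the expectation given everything before $g_t$ is drawn. For intervals, $I<J$ means that $I$ precedes $J$. Empty products equal $1$, and $1/0=\infty$. Constants $C$ may change from line to line.

\section{Stochastic unified momentum methods with arbitrary schedules}

A \emph{schedule} is a deterministic sequence of pairs $\eta_t>0$, $\mu_t\in[0,1]$. For a fixed interpolation factor $\lambda\ge0$, the method is
\begin{equation}\label{eq:sum}
{\rm SUM}:\quad
\begin{cases}
m_t=\mu_tm_{t-1}-\eta_tg_t,\\
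x_{t+1}=x_t-\lambda\eta_tg_t+(1-\lambda+\lambda\mu_{t+1})m_t.
\end{cases}
\end{equation}
It starts at an index $s$, by default $s=1$, from a deterministic $x_s$ and $m_{s-1}=0$. The choice $\lambda=0$ gives heavy ball, $\lambda=1$ gives Nesterov's method, and constant $\mu_t$ gives the method of \cite{Xu}. The points $y_t=x_t-\lambda\mu_tm_{t-1}$ satisfy $y_{t+1}=y_t+m_t$.

A problem is \emph{admissible} if $f\ge f^*$, $\nabla f$ is $L$-Lipschitz, and $\xi_t=g_t-\nabla f(x_t)$ satisfies
\begin{equation}\label{eq:noise}
\E_t\xi_t=0,\qquad \E\|\xi_t\|^2\le G^2\big(1+\E[f(x_t)-f^*]\big)
\end{equation}
for some constants $f^*,L,G$. This covers the assumption of \cite{Xu}. Since $\|\nabla f\|^2\le2L(f-f^*)$, it also covers the expected smoothness assumption of \cite{LY}.

Put $P_{k,t}=\mu_{k+1}\cdots\mu_t$ and define, with values in $(0,\infty]$,
\begin{equation}
h_t=\sum_{j\ge t}P_{t,j},\qquad V_t=\sum_{k\le t}\eta_kP_{k,t},\qquad \gamma_t=\eta_th_t,\qquad R_t=V_th_t.
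\end{equation}
Thus $\gamma_t$ is the total weight that $g_t$ eventually receives, and $R_t$ is the weight of $g_1,\dots,g_t$ that has not yet been applied at $y_t$. For adjacent finite intervals of indices $I<J$, with $r=\min I$, let
\begin{equation}
D(I,J)=\sum_{k\in I}\sum_{j\in J}\Big(\frac{\eta_j}{P_{k,j}}-\eta_kP_{k,j}\Big),\qquad
W(I)=\sum_{k\in I}\frac{\eta_k}{P_{r,k}}\cdot\sum_{k\in I}P_{r,k}.
\end{equation}
Let $D^*(I)$ be the maximum of $|D(I',I'')|$ over the splittings of $I$ into two intervals $I'<I''$, and $0$ for a singleton. The quantity $D$ measures damping, and $\sqrt W$ measures the duration of an undamped interval. For instance, if $\mu_t=1$ and $\eta_t=\eta$ on $I$, then $D^*(I)=0$ and $\sqrt{W(I)}=|I|\sqrt\eta$.

\begin{definition}\label{def:res}
A schedule is \emph{resonant} if there is $T>0$ with the following property. For every $n$ there are intervals $I_1<\dots<I_n$ with $\min I_1\ge n$ such that
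\[
D^*(I_i)\le1/n,\qquad |W(I_i)-T^2|\le1/n\qquad(1\le i\le n),
\]
and the sum of $\gamma_t$ over the gaps between these intervals is at most $1/n$.
\end{definition}

Our conditions, none of which involves $\lambda$, are:
\begin{itemize}
\item[(C1)] $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$;
\item[(C2)] $\bar R:=\sup_tR_t<\infty$;
\item[(C3)] $\liminf D(I,J)\ge0$ over adjacent intervals $I<J$, as $\min I\to\infty$;
\item[(C4)] the schedule is not resonant.
\end{itemize}

\begin{definition}
A schedule is \emph{convergent} if \eqref{eq:last} holds for every admissible problem. It is \emph{uniformly convergent} if, in addition, for all $L$ and $d$ there is $C$ such that
\begin{equation}\label{eq:bound}
\sum_{t\ge s}\gamma_t\E\|\nabla f(x_t)\|^2\le C\Big(f(x_s)-f^*+\sum_{t\ge s}\gamma_t^2\E\|\xi_t\|^2\Big)
\end{equation}
for every starting index $s$ and every admissible problem with these $L$ and $d$.
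\end{definition}

When all $h_t$ are finite, put $c_t=1/h_t$, $p_t=h_t\mu_tm_{t-1}$ and $z_t=y_t+p_t$. From $h_t=1+\mu_{t+1}h_{t+1}$ and $V_t=\mu_tV_{t-1}+\eta_t$ we get
\begin{equation}\label{eq:avg}
\begin{gathered}
z_{t+1}=z_t-\gamma_tg_t,\qquad y_{t+1}=(1-c_t)y_t+c_tz_{t+1},\qquad x_t=y_t+\lambda c_tp_t,\\
h_tm_t=p_t-\gamma_tg_t,\qquad p_{t+1}=(1-c_t)h_tm_t,\qquad R_{t+1}=R_t-V_t+\gamma_{t+1}.
\end{gathered}
\end{equation}

\begin{remark}
Sebbouh et al.\ \cite{SGD} used the averaging form \eqref{eq:avg} for heavy ball. Summing the noise over time windows is standard, and was applied to constant momentum in \cite{QMM}. Deriving uniform stability from limiting equations is an idea from control theory \cite{Art}. Here the limiting equation is a damped oscillator as in \cite{CEG}, but its friction is a measure that may have finite or infinite atoms.
\end{remark}

\begin{remark}
The number $\bar R$ has the form of Muckenhoupt's constant for the weighted Hardy inequality \cite{Muck}, and the coordinates $(\sigma,M)$ used below are those of a Krein string \cite{KK}. The growth argument in Lemma \ref{lem:cross} is modelled on Cheeger's inequality \cite{Cheeger}. We use no result from these three works.
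\end{remark}

\section{Main results}

\subsection{Technical lemmas}

A \emph{run} is a solution of \eqref{eq:sum} with any initial state and any deterministic errors $\xi_t$, for a function with $L$-Lipschitz gradient. Write
\[
S_t=\|\nabla f(y_t)\|+\|p_t\|,\qquad \zeta(r,n)=\sup_{r\le t<n}\Big\|\sum_{k=r}^t\gamma_k\xi_k\Big\|.
\]

\begin{lemma}\label{lem:gron}
Assume (C2) and $\eta_t\to0$. Then $V_t\to0$. If $\sum_{r\le k<n}\gamma_k\le K$, every run satisfies
\[
\|y_t-y_r\|+\|x_t-y_r\|+S_t\le C_K\big(S_r+\zeta(r,n)\big),\qquad r\le t\le n.
\]
Consequently $f(x_t)$ and $f(y_t)$ differ from $f(y_r)$ by at most $C_K(S_r+\zeta(r,n))^2$.
\end{lemma}
\begin{proof}
For fixed $j$ we have $h_{t-j}\ge(j+1)P_{t-j,t}$, so $V_t\le\bar R/(j+1)+\sum_{t-j<k\le t}\eta_k$. Hence $V_t\to0$.

Let $a_t=\max_{r\le k\le t}\|z_k-y_r\|$. By \eqref{eq:avg}, $y_t$ is a convex combination of $y_r,z_{r+1},\dots,z_t$. Thus $\|y_t-y_r\|\le a_t$, $\|p_t\|\le2a_t$ and $\|x_t-y_r\|\le(1+2\lambda)a_t$. Therefore
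\[
a_t\le(1+K)S_r+\zeta(r,n)+L(1+2\lambda)\sum_{r\le k<t}\gamma_ka_k,
\]
and Gronwall's inequality applies.
\end{proof}

In the rest of this subsection we assume (C1) and (C2). We embed the schedule in continuous time. Let $u_t=\sum_{k<t}(\gamma_k+V_k)$. Iteration $t$ occupies $[u_t,u_{t+1})$ and has a first phase of length $\gamma_t$ and a second phase of length $V_t$. Let $\rho_0$ be the continuous function with $\rho_0(0)=0$, slope $1$ in first phases and slope $-1$ in second phases. By \eqref{eq:avg}, it rises to $R_t$ and then falls to $R_t-V_t$. So $0\le\rho_0\le\bar R$, and its positive zeros are the points $u_t$ with $\mu_t=0$.

A \emph{profile} is a locally uniform limit $\rho:\R\to[0,\bar R]$ of translates $\rho_0(u_{s_n}+\cdot)$ with $s_n\to\infty$. Since $\rho_0$ is $1$-Lipschitz and $u_{t+1}-u_t\to0$, the set of profiles is compact and invariant under translations. For a profile, or for $\rho_0$, put $\theta=(1+\rho')/2\in[0,1]$. Locally uniform convergence of $\rho$ implies weak-$*$ convergence of $\theta$.

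A \emph{block} is a connected component of $\{\rho>0\}$. On a block define
\begin{equation}
M=\exp\int\frac\theta\rho\,du,\qquad \sigma=-\frac\rho M,\qquad\text{so that}\quad M'=\frac{\theta}{|\sigma|},\quad \sigma'=\frac{1-\theta}M.
\end{equation}
The constant of integration is immaterial. Both functions are nondecreasing. Moreover, $M\to0$ at the left end of the block and $\sigma\to0$ at the right end. At a finite end this follows from $\rho\to0$ and monotonicity. At an infinite end it follows from $\int\theta=\infty$ and $\rho\le\bar R$, which also give $M\to\infty$ at $+\infty$.

For $\rho_0$, let $\alpha_t$ and $\beta_t$ be the increments of $M$ and $\sigma$ during iteration $t$. Then $\alpha_t=\gamma_t/|\sigma(u_t)|$ and $\beta_t=c_t|\sigma(u_t)|$, so $\alpha_t\beta_t=\eta_t$ and $\beta_{t+1}=\mu_{t+1}\beta_t$ within a block. Writing $\Delta_I$ for the increment over $I$, we obtain, whenever the left sides are finite,
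\begin{equation}\label{eq:DW}
D(I,J)=\Delta_JM\,\Delta_I\sigma-\Delta_IM\,\Delta_J\sigma,\qquad W(I)=\Delta_IM\,\Delta_I\sigma.
\end{equation}
We use \eqref{eq:DW} to define $D$ and $W$ for compact real intervals inside a block. They pass to the limit along convergent translates, because the suitably normalized $M$ and $\sigma$ converge uniformly on compact subsets of each limiting block.

\begin{lemma}\label{lem:prof}
Condition (C3) holds if and only if $D(I,J)\ge0$ for all adjacent intervals $I<J$ in every block of every profile.
\end{lemma}
\begin{proof}
If (C3) holds, pass to the limit in \eqref{eq:DW}. Conversely, let $D(I_n,J_n)\le-\delta<0$ with $\min I_n\to\infty$, and put $s_n=\min J_n$. Then
\[
\rho_0(u_{s_n})=\sum_{k<s_n\le j}\eta_kP_{k,j}\ge\delta.
\]
Along a subsequence, the translates by $u_{s_n}$ converge to a profile with a block containing $0$. Normalize $M_n(0)=1$, so that $\Delta_{I_n}M_n\le1$ and $\Delta_{J_n}\sigma_n\le\bar R$. Take $a<0<b$ in this block and intersect $I_n,J_n$ with $[a,b]$. By \eqref{eq:DW}, this increases $D$ by at most $\bar RM_n(a)+|\sigma_n(b)|$. For $a,b$ near the ends of the block and large $n$, this is less than $\delta/2$. A limit of the shortened intervals has $D<0$.
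\end{proof}

Given a profile and a function $f$ with $L$-Lipschitz gradient, a \emph{path} is a pair of locally Lipschitz functions $y,p$ with values in $\R^d$ such that $p=0$ wherever $\rho=0$ and, almost everywhere,
\begin{equation}\label{eq:path}
(y+p)'=-\theta\,\nabla f(y),\qquad \rho\,y'=(1-\theta)\,p.
\end{equation}
We write $z=y+p$ and $S=\|\nabla f(y)\|+\|p\|$. On a block, $w=Mp/\rho=-p/\sigma$ satisfies
\begin{equation}\label{eq:string}
dy=w\,d\sigma,\qquad dw=-\nabla f(y)\,dM.
\end{equation}
A run is interpolated by moving $z$ linearly in first phases and $y$ linearly in second phases. By \eqref{eq:avg}, it then solves \eqref{eq:path} and \eqref{eq:string} exactly, with $\rho=\rho_0$ and with $g_t$ in place of $\nabla f(y)$. In the second phase, $p/\rho_0=m_t/V_t$.

Runs and paths can be \emph{rescaled}. Replacing $f$ by $a^{-2}(f(y_0+a\,\cdot)-f(y_0))$ preserves $L$, and divides $y-y_0$, $p$, $S$ and $\xi$ by $a$.

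\begin{lemma}\label{lem:comp}
(i) Every path on $[0,\infty)$ satisfies, for $0<u\le K$,
\[
\|y(u)-y(0)\|+S(u)\le C_KS(0),\qquad \|p(u)\|\le C_K\rho(u)S(0)/u.
\]
(ii) Let $f_n:\R^d\to\R$ have $L$-Lipschitz gradients and $f_n(0)=0$. Consider either paths on $[0,\infty)$, or runs from indices $s_n\to\infty$ with $\zeta(s_n,\infty)\to0$, translated to start at time $0$. Suppose that they start at $y=0$ with $S$ bounded. Then a subsequence converges locally uniformly on $(0,\infty)$ to a path, and $\rho_n,f_n,\nabla f_n$ converge locally uniformly.
\end{lemma}
\begin{proof}
Consider \eqref{eq:path} with a locally bounded input $g$ in place of $\nabla f(y)$. We claim that
\begin{equation}\label{eq:lin}
\|p(u)\|\le\rho(u)\Big(\sup_{[0,u]}\|g\|+2\|p(0)\|/u\Big).
\end{equation}
Integrate $dw=-g\,dM$ and use $p/\rho=w/M$. If the block of $u$ begins at or after $0$, then $w$ vanishes at its left end, and \eqref{eq:lin} follows. Otherwise there is an extra term $\|p(0)\|/(|\sigma(0)|M(u))$, and
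\[
|\sigma(0)|M(u)\ge\rho(0)+\int_0^u\theta\ge u/2.
\]
This proves \eqref{eq:lin}. The bracket in \eqref{eq:lin} also bounds $\|y'\|$, since $y'=z'$ almost everywhere on $\{\rho=0\}$.

The point $y$ either equals $z$ or moves towards it, so $\|y(u)-y(0)\|\le\max_{[0,u]}\|z-y(0)\|$. Gronwall's inequality and \eqref{eq:lin} give (i). For paths, (ii) follows from the Arzel\`a--Ascoli theorem and weak-$*$ convergence of the derivatives.

For runs, use linearity to separate the response to $\xi_t$, with zero initial state, from the response to $\nabla f_n(x_t)$. The first is $O(\zeta(s_n,\infty))$ by \eqref{eq:avg}. The second is locally equi-Lipschitz on $(0,\infty)$ by Lemma \ref{lem:gron} and \eqref{eq:lin}. Hence a subsequence converges. Finally, $\|x_t-y_t\|\le\lambda\|y_t-y_{t-1}\|\to0$ locally uniformly on $(0,\infty)$, so the limiting input is $\nabla f(y)$.
\end{proof}

\subsection{Last-iterate convergence of the SUM methods}

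We first show that (C3) gives every path a nonincreasing energy.

\begin{lemma}\label{lem:energy}
Assume (C1)--(C3). On each block of a profile, $M$ is a strictly increasing convex function of $\sigma$. Let $\kappa^2$ be its right derivative, with $\kappa>0$. For a path on $(0,\infty)$, put $v=w/\kappa$ on the blocks, $v=0$ elsewhere, and $H=f(y)+\frac12\|v\|^2$. Then $dH=\frac12\|w\|^2d(\kappa^{-2})$ on each block, and
\begin{equation}\label{eq:H}
H(b)\le H(a)-\tfrac12\int_{[a,b]\cap\{\rho=0\}}\|\nabla f(y)\|^2\,du,\qquad 0<a<b.
\end{equation}
Moreover, if $\hat u<u$ is the point of the block of $u$ with $M(\hat u)=M(u)/2$, then
\begin{equation}\label{eq:v}
\|v(u)\|\le2\sqrt{\rho(\hat u)}\;\|p(u)\|/\rho(u).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:prof}, $D\ge0$. If $\sigma$ were constant on an interval, \eqref{eq:DW} would keep it constant up to the right end of the block, contradicting $\sigma\to0$. Likewise, if $M$ were constant on an interval, it would be constant back to the left end, contradicting $M\to0$. So both are strictly increasing, and $D\ge0$ says that the slopes of successive chords do not decrease.

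The formula for $dH$ follows from \eqref{eq:string} and $dM=\kappa^2d\sigma$. By convexity,
\[
\kappa(u)^2\ge\frac{M(u)/2}{|\sigma(\hat u)|}=\frac{M(u)^2}{4\rho(\hat u)},
\]
which is \eqref{eq:v}. Together with Lemma \ref{lem:comp}(i), it shows that $v\to0$ at every positive left end of a block. Hence $H$ is nonincreasing on the closure of each block. Almost everywhere on $\{\rho=0\}$ we have $\theta=1/2$ and $y'=-\frac12\nabla f(y)$. Between two zeros of $\rho$, integrate the derivative of the Lipschitz function $f(y)$ separately over the blocks and over $\{\rho=0\}$. This gives \eqref{eq:H} between zeros, and then for all $a<b$.
\end{proof}

Condition (C4) is used only in the next lemma.

\begin{lemma}\label{lem:lossless}
Assume (C1)--(C4). If $H$ is constant on $(1,\infty)$, then $S=0$ there.
\end{lemma}
\begin{proof}
Since $\|v\|^2=2(H-f(y))$, the function $\|v\|$ is continuous. Let $\Omega=\{u>1:v\ne0\}$. Off $\Omega$ we have $p=0$, and also $\nabla f(y)=0$ almost everywhere. The latter follows from \eqref{eq:H} on $\{\rho=0\}$, and from \eqref{eq:string} on the blocks, where $M'=\kappa^2\sigma'>0$ almost everywhere. It therefore suffices to show that $\Omega$ is empty.

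Let $J_0$ be a component of $\Omega$. On it $\kappa$ is constant, because $dH=0$. In the time $\tau=\kappa\sigma$, \eqref{eq:string} becomes
\begin{equation}\label{eq:newton}
\dot y=v,\qquad \dot v=-\nabla f(y).
\end{equation}
As $M>0$ is an increasing affine function of $\sigma<0$, both are bounded on $J_0$. So $J_0$ has finite $\tau$-length and a finite right end $b$. There $v=0$, and uniqueness for \eqref{eq:newton} gives $e:=\nabla f(y(b))\ne0$.

Choose $\epsilon>0$ with $\langle\nabla f(y),e\rangle>0$ on $[b,b+\epsilon]$. Then $\Omega$ is dense in this interval. No component of $\Omega$ is contained in it, because $\langle v,e\rangle$ would decrease strictly along that component and vanish at both ends. Hence a component $J_1$ begins at $b$. Repeating the argument gives adjacent components $J_1,J_2,\dots$.

Equation \eqref{eq:newton} is reversible, so the motion on $J_{i+1}$ retraces the motion on $J_i$. Thus $J_1,J_2,\dots$ have a common $\tau$-length $T>0$. On their compact subintervals, $D=0$ for every splitting and $W=(\Delta\tau)^2$. Choose compact intervals that almost fill $J_1,\dots,J_n$, and approximate them by intervals of iterations in a late translate of $\rho_0$. These satisfy Definition \ref{def:res}, contrary to (C4).
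\end{proof}

Compactness and rescaling turn this qualitative statement into a quadratic inequality.

\begin{lemma}\label{lem:diss}
Assume (C1)--(C4). For all $L,d$ there are $c_*,C_*>0$ such that every path on $[0,\infty)$ and every integer $N\ge0$ satisfy
\begin{equation}\label{eq:diss}
f(y(N))+c_*\sum_{j=0}^NS(j)^2\le f(y(0))+C_*S(0)^2.
\end{equation}
\end{lemma}
\begin{proof}
We first claim that, for some integer $K\ge3$, all paths satisfy
\begin{equation}\label{eq:K}
K\big(H(1)-H(K)\big)\ge S(2)^2-\tfrac12S(0)^2.
\end{equation}
Otherwise, after rescaling, there are paths with $S_n(2)=1$, $S_n(0)^2\le2$ and $H_n(1)-H_n(n)\le1/n$. Lemma \ref{lem:comp} gives a limiting path with $S(2)=1$.

At a continuity point $u$ of $\kappa$ in a block, convexity gives $\kappa_n(u)\to\kappa(u)$, so $H_n(u)\to H(u)$. At an interior point $u$ of $\{\rho=0\}$, either $\rho_n(u)=0$, or the identity $\int_{\hat u_n}^u\theta_n/\rho_n=\log2$ forces $\hat u_n\to u$. In both cases $v_n(u)\to0$, by \eqref{eq:v} and Lemma \ref{lem:comp}(i). So $H_n\to H$ on a dense set, and the monotone function $H$ is constant on $(1,\infty)$. This contradicts Lemma \ref{lem:lossless}.

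For $N\ge K$, add \eqref{eq:K} over the translates by $0,\dots,N-K$ to get
\[
K^2\big(H(1)-H(N)\big)\ge\tfrac12\sum_{j=0}^{N-K+2}S(j)^2-S(0)^2-S(1)^2.
\]
Lemma \ref{lem:comp}(i) and \eqref{eq:v} give $S(j+1)\le CS(j)$ and $H(1)\le f(y(0))+CS(0)^2$. Since $H(N)\ge f(y(N))$, \eqref{eq:diss} follows. For $N<K$, Lemma \ref{lem:comp}(i) suffices.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}[Last-iterate convergence]\label{thm:suff}
Let $\lambda\ge0$ and assume (C1)--(C4). Then the schedule is uniformly convergent. For every admissible problem,
\begin{equation}
\lim_{n\to\infty}\E\sup_{t\ge n}\|\nabla f(x_t)\|^2=0,
\end{equation}
and $f(x_t)$ converges almost surely and in $L^1$.
\end{theorem}
\begin{proof}
For a run from index $s$, let $t_j$ be the first index with $u_{t_j}\ge u_s+j$, and put
\[
a_j=f(y_{t_j})-f^*,\qquad b_j=S_{t_j}^2,\qquad \zeta_j=\zeta(t_j,t_{j+1}).
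\]
Fix an integer $N\ge2$ with $c_*N\ge C_*+2$. We claim that there are $s_0$ and $C'$ such that, for all runs with $s\ge s_0$ and all $i\ge0$,
\begin{equation}\label{eq:window}
a_{i+N}+c_*\sum_{j=1}^Nb_{i+j}\le a_{i+1}+C_*b_{i+1}+\Big[b_i+C'\sum_{j=0}^{N-1}\zeta_{i+j}^2\Big].
\end{equation}
Otherwise, for every $n$ there is a violation with $s\ge n$ and $C'=n$. We may set $\xi_t=0$ for $t\ge t_{i+N}$. The bracket is positive, since otherwise the run is stationary from $t_i$ on by Lemma \ref{lem:gron}. Rescale so that the bracket equals $1$. Then $\zeta(t_i,\infty)\le\sqrt{N/n}$, and Lemma \ref{lem:comp}(ii), applied from $t_i$, gives a path with
\[
f(y(N))+c_*\sum_{j=1}^NS(j)^2\ge f(y(1))+C_*S(1)^2+1.
\]
This contradicts Lemma \ref{lem:diss} on $[1,\infty)$.

Add \eqref{eq:window} over $0\le i<n$. Each $b_j$ with $N\le j\le n$ occurs $N$ times on the left, and $a_j\ge0$. Hence
\[
\sum_{j=N}^nb_j\le\sum_{j<N}\big(a_j+(C_*+1)b_j\big)+NC'\sum_j\zeta_j^2.
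\]
By Lemma \ref{lem:gron} and $\|\nabla f\|^2\le2L(f-f^*)$, it follows that
\[
\begin{split}
Z&:=\sum_j\max_{t_j\le t\le t_{j+1}}\Big(\|\nabla f(x_t)\|^2+|f(x_t)-f(x_{t_j})|\Big)\\
&\le C\Big(f(y_s)-f^*+\|p_s\|^2+\sum_j\zeta_j^2\Big).
\end{split}
\]
If $s<s_0$, use $[s,s_0]$ as one additional window. The same estimate then holds by Lemma \ref{lem:gron}.

Apply this to each realization of SUM, for which $y_s=x_s$ and $p_s=0$. The windows are deterministic, so Doob's $L^2$ inequality gives
\begin{equation}\label{eq:Z}
\E Z\le C\Big(f(x_s)-f^*+\sum_{t\ge s}\gamma_t^2\E\|\xi_t\|^2\Big).
\end{equation}
The sums of $\gamma_t$ over the windows are bounded, so \eqref{eq:bound} follows.

Now apply \eqref{eq:Z} with the noise switched off from index $n$ on. By \eqref{eq:noise},
\[
\E[f(x_n)-f^*]\le C\Big(f(x_s)-f^*+G^2\sum_{s\le t<n}\gamma_t^2\big(1+\E[f(x_t)-f^*]\big)\Big).
\]
By Gronwall's inequality and (C1), $\E f(x_n)$ is bounded. Therefore $\E Z<\infty$. The tails of the series $Z$ tend to zero almost surely and in $L^1$, which gives the remaining assertions.
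\end{proof}

\subsection{Necessity of the conditions}

In the counterexamples for (C1)--(C3), $d=1$, $f'$ is bounded and $\E_t\xi_t^2\le1$. They therefore satisfy the assumptions that \cite{Xu} places on the problem. We begin by showing that unbiased noise can imitate square summable errors.

\begin{lemma}\label{lem:err}
Given real numbers $e_t$, there is independent, finitely valued noise with mean zero and variance at most $1$ such that $\xi_t=e_t$ for all $t$ with probability at least $\exp(-\sum e_t^2)$.

Consequently, let $f:\R\to\R$ be bounded below with bounded Lipschitz derivative. If some run from $m_0=0$ with square summable errors has $f'(x_t)\not\to0$, the schedule is not convergent.
\end{lemma}
\begin{proof}
Let $\xi_t=e_t$ with probability $1/(1+e_t^2)$, and $\xi_t=-1/e_t$ otherwise.
\end{proof}

Let $\Lambda(y)=\max(0,1-|y-1|)$ and $\phi_\epsilon(y)=\Lambda(y)-(1-\epsilon)\Lambda(y-2)$. A function with derivative $-\phi_\epsilon$ has a valley of depth $1$ on $[0,4]$, whose right rim is lower than its left rim by $\epsilon$. If (C2) fails, the valley can be crossed however small $\epsilon$ is.

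\begin{lemma}\label{lem:cross}
Assume $\sum\gamma_t=\infty$ and $\sup R_t=\infty$. For all $s\ge1$, $b>0$ and $\epsilon\in(0,1/2]$, there are $T>s$ and points $y_s\le\dots\le y_T=4$, with $y_s\le0$, whose increments $m_t=y_{t+1}-y_t$ satisfy
\[
m_s=b,\qquad m_t=\mu_tm_{t-1}+\eta_t\phi_\epsilon(y_t)\quad(s<t<T).
\]
\end{lemma}
\begin{proof}
Choose first $n>s$, and then $n\le r<T$, such that
\begin{equation}\label{eq:choice}
b\sum_{s<k\le j<n}\eta_kP_{k,j}>1,\qquad \sum_{k=n}^r\eta_kP_{k,r}\cdot\sum_{j=r}^{T-1}P_{r,j}>\frac{40}{\epsilon^2}.
\end{equation}
If some $h_t$ is infinite, all later ones are, and both choices are possible. Otherwise use $\sum_{k>s}\gamma_k=\infty$ and $h_r\sum_{k=n}^r\eta_kP_{k,r}\ge R_r-R_{n-1}$.

We may assume that all $\mu_t$ are positive. Indeed, replacing $\mu_t$ by $\max(\mu_t,\delta)$ preserves \eqref{eq:choice}. The resulting solutions are bounded because $0\le m_t\le b+\sum_{k<T}\eta_k$, so we can let $\delta\to0$.

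Put $\beta_j=P_{s,j}$, $\alpha_j=\eta_j/\beta_j$ and $U(y)=\int_{-\infty}^y\phi_\epsilon$. Subject to $y_T=4$, minimize the coercive function
\[
\mathcal A(y)=by_s+\sum_{j=s}^{T-1}\Big(\frac{(y_{j+1}-y_j)^2}{2\beta_j}+\alpha_jU(y_j)\Big).
\]
A minimizer satisfies the required recursion and $m_s=b+\eta_s\phi_\epsilon(y_s)$. It remains to show that it is monotone and that $y_s<0$.

Truncation at $4$ shows that $y_j\le4$. Suppose that the maximum of $y_i-y_k$ over $i<k$ is positive, and take a maximizing pair. Then $y_i=\max_{j\le k}y_j$ and $y_k=\min_{j\ge i}y_j$. As $U$ first increases and then decreases, its minimum on $[y_k,y_i]$ is at an endpoint. If it is at $y_k$, replace $y_j$ by $\min(y_j,y_k)$ for $j\le k$. If it is at $y_i$, replace $y_j$ by $\max(y_j,y_i)$ for $j\ge i$. Either change strictly lowers $\mathcal A$, so the minimizer is monotone.

Suppose that $y_s\ge0$. If $y_n<1$, then $\phi_\epsilon(y_k)=y_k\ge b$ for $s<k<n$, and \eqref{eq:choice} gives $y_n>1$. Hence $y_n\ge1$, and $U(y_j)\ge\epsilon$ for $j\ge n$. Put $\sigma_j=\sum_{s\le i<j}\beta_i$, and let $A(a)$ be the sum of $\alpha_j$ over $n\le j<T$ with $\sigma_j\le a$. We have shown that $\mathcal A(y)\ge\epsilon A(\infty)$.

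For $\sigma_r\le a<a+\delta\le\sigma_T$, compare $y$ with $\tilde y_j=4\min(1,(\sigma_j-a)_+/\delta)$. Its increments are at most $4\beta_j/\delta$ and add up to $4$, so
\[
\mathcal A(\tilde y)\le8/\delta+A(a+\delta)-A(a)+\epsilon\big(A(\infty)-A(a)\big).
\]
For $\delta=16/(\epsilon A(a))$, minimality gives $A(a+\delta)\ge(1+\epsilon/2)A(a)$. Iterate from $a=\sigma_r$. The successive $\delta$ add up to at most $40/(\epsilon^2A(\sigma_r))$, which is less than $\sigma_T-\sigma_r$ by \eqref{eq:choice}. The iteration never stops, so $A$ is unbounded. This is impossible.
\end{proof}

\begin{proposition}\label{prop:B}
A convergent schedule satisfies $\sum\gamma_t=\infty$, $\eta_t\to0$ and (C2).
\end{proposition}
\begin{proof}
Take $f'(x)=\max(-1,\min(1,x))$. If $\sum V_t=\sum\gamma_t<\infty$, the noise-free iterates from a large $x_1$ stay in $[1,\infty)$. If the $\xi_t$ are independent signs, then given the past, $x_{t+1}$ takes two values at least $2\eta_t$ apart. Thus $\E|f'(x_{t+1})|\ge\frac12\min(1,\eta_t)$. This proves the first two assertions.

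Next, $P_{s,t}\to0$ as $t\to\infty$ for each $s$. Otherwise $\mu_t\to1$ and $\liminf V_t>0$. The points $x_t$ generated by $g_t\equiv-1$ then have increments that are eventually bounded away from zero and positive, so they form a uniformly discrete set. Place disjoint copies of one smooth bump, with slope $-1$ at its centre, at these points. This gives a noise-free counterexample.

Now suppose that (C2) fails. We construct a nondecreasing sequence with $y_1=0$, $m_0=0$ and
\[
m_t=\mu_tm_{t-1}+\eta_t\big(F(y_t)+e_t\big),\qquad F(y)=\sum_{k\ge1}\phi_{2^{-k}}(y-a_k),
\]
where $a_{k+1}\ge a_k+4$, $e_{s_k}=2^{-k}$ and all other $e_t$ vanish. Let $\nu_k=4^{-k}/(1+\lambda)$. After valley $k-1$ has been crossed, apply no force until an index $s_k$ so large that $m_{s_k-1}\le\nu_k/4$ and $\eta_t\le\nu_k^2/10$ for all $t\ge s_k$. Then $0<m_{s_k}\le\nu_k/2$. Apply Lemma \ref{lem:cross} with $s=s_k$, $b=m_{s_k}$ and $\epsilon=2^{-k}$, and translate its solution to start at $y_{s_k}$. This defines $a_k\ge y_{s_k}$ and crosses valley $k$.

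For $s_k\le t<s_{k+1}$ we have $m_t\le\nu_k$. Indeed, after $s_k$ the speed can grow only when $y_t\in(a_k,a_k+2)$. At most $5/\nu_k$ such steps have $m_t>\nu_k/2$, and each adds at most $\nu_k^2/10$.

Let $f'=-F$. Then $f$ is bounded below because $\sum2^{-k}<\infty$. Our sequence is a run with errors $F(x_t)-F(y_t)-e_t$. For $s_k<t\le s_{k+1}$ we have $0\le x_t-y_t\le\lambda m_{t-1}\le1/4$. So $F(x_t)=F(y_t)$ unless $y_t\in[a_k-1,a_k+4]\cup[a_{k+1}-1,a_{k+1}]$. The sum of $m_{t-1}$ over these $t$ is at most $7$. Therefore
\[
\sum_t|F(x_t)-F(y_t)|^2\le7\lambda^2\sum_k\nu_k<\infty.
\]
Each valley contains an iterate with $|x_t-a_k-1|\le1/4$, where $|f'(x_t)|\ge3/4$. By Lemma \ref{lem:err}, the schedule is not convergent.
\end{proof}

\begin{proposition}\label{prop:A}
A convergent schedule satisfies $\sum\gamma_t^2<\infty$.
\end{proposition}
\begin{proof}
Suppose that $\sum\gamma_t^2=\infty$. By Proposition \ref{prop:B} and Lemma \ref{lem:gron}, $\gamma_t\le R_t\le\bar R$ and $V_t\to0$. Let $Q_{r,t}=\prod_{r\le i<t}(1-c_i)=P_{r,t}h_t/h_r$, which tends to $0$ as $t\to\infty$. By \eqref{eq:avg},
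\begin{equation}\label{eq:Q}
h_tm_t=Q_{r,t}p_r-\sum_{k=r}^tQ_{k,t}\gamma_kg_k,\qquad \sum_{k\le t}Q_{k,t}\gamma_k=R_t,
\end{equation}
and
\[
Q_{r,t+1}\gamma_{t+1}\le Q_{r,t+1}R_{t+1}-Q_{r,t}R_t+2\bar R(Q_{r,t}-Q_{r,t+1}).
\]
Thus $\sum_tQ_{r,t}\gamma_t<\infty$, which implies $\liminf_tQ_{r,t}/\gamma_t=0$.

Take $f'=\Lambda$. We build the noise in rounds. Each starts at a large deterministic index, where the state takes finitely many values, and has three stages.

\emph{Climbing.} The noise-free continuations are bounded, say $|y_t|,|p_t|\le B$. Indeed, $p_t$ is bounded by \eqref{eq:Q}, and $z_t$ moves only downwards, by at most $\bar R$, and only when $x_t\in(0,2)$. Let $J=5B+2\bar R+8$. Until the first nonzero value occurs, let $\xi_t=\pm J/\gamma_t$ with probability $\gamma_t^2/(2J^2)$ each, and $\xi_t=0$ otherwise. Afterwards use no noise.

A nonzero value occurs almost surely, at an index $i$ say, and it is negative with probability $1/2$. In that case \eqref{eq:Q} gives $h_tm_t\ge2(B+2)$ as long as $Q_{i,t}>1/2$. The sum of $c_t$ over these indices is at least $1/2$. So the state enters $\{y\ge2,\ p\ge0\}$, where $f'(x_t)=0$, and stays there. Hence at some deterministic index $r_1$ it lies in this set with probability at least $1/4$.

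\emph{Stopping.} On this event let $Y$ be the largest possible value of $z_{r_1}$. Choose $r_2$ with $\Gamma:=(\sum_{r_1\le t<r_2}\gamma_t^2)^{1/2}\ge Y+1$. Use the errors $-\vartheta\gamma_t/\Gamma$ on $[r_1,r_2)$, where $\vartheta\in[0,1]$. They raise $z$ by $\vartheta\Gamma$. Then use no error until an index $r_3$ such that $p_{r_3}=Q_{r_2,r_3}p_{r_2}\le\min(1,\gamma_{r_3})$ for all these states and all $\vartheta$. By continuity, each state has a $\vartheta$ for which $y_{r_3}=Y$. The error $p_{r_3}/\gamma_{r_3}$ now leaves the method at rest at $Y$.

\emph{Descending.} In the same way, use nonnegative errors with sum of squares $1$ that lower $z$ by at least $Y+1$. Then $x_t$ eventually becomes negative. Since $-2V_t\le m_t\le0$ and the round starts late, the increments of $x_t$ have size at most $1$. So $x_T\in[1/2,3/2]$ at a deterministic index $T$.

The squared errors of the last two stages add up to at most $3$. Realizing them by Lemma \ref{lem:err} gives $\E|f'(x_T)|\ge e^{-3}/8$ in every round, contrary to \eqref{eq:last}.
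\end{proof}

If (C3) fails, the method can gain height while moving forward.

\begin{proposition}\label{prop:C}
A convergent schedule satisfies (C3).
\end{proposition}
\begin{proof}
We already have (C1) and (C2). Suppose that (C3) fails. By Lemma \ref{lem:prof}, some profile $\rho=\lim\rho_0(u_{s_n}+\cdot)$ has a block containing $I=[a,0]$ and $J=[0,b]$ with $D(I,J)<0$. Indefinite integrals with respect to $M$ start at the left end of this block.

\emph{Step 1: a force that does negative work.} Put $A=\Delta_IM>0$ and choose $A'>\Delta_JM$ with $\Delta_I\sigma/A<\Delta_J\sigma/A'$. Let $\chi=1/A$ on $I$, $\chi=-1/A'$ on $J$ and $\chi=0$ elsewhere. Then $N=\int\chi\,dM$ is nonnegative, and it is bounded away from zero on $J$. Set
\[
\psi_0=\frac{\chi}{2\sqrt{\nu^2+N}},\qquad w=\int\psi_0\,dM=\sqrt{\nu^2+N}-\nu\ge0.
\]
Since $\psi_0w=\frac\chi2\cdot\frac w{w+\nu}$, we have $\int\psi_0w\,d\sigma<0$ for small $\nu>0$. Scale $\psi_0$ and $w$ so that $|\psi_0|\le1$, and call this integral $-3\delta$.

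Let $X(u)=\int_0^u(1-\theta)$, so that $dX=M\,d\sigma$. On an interval where $X$ is constant we have $\rho'=1$, so it is bounded and its interior lies in one block. On each maximal such interval, replace $\psi_0$ by its average with respect to $dM$. This preserves $w\ge0$ and $\int\psi_0w\,d\sigma$. Now $\psi_0$ is a Borel function of $X$ that vanishes outside $[X(a),X(b)]$ and is nonnegative at $X(a)$.

Fix $b'$ in the block with $X(b')>X(b)$. We can approximate $\psi_0$ in $L^1(du)$ by $\psi\circ X$, where $\psi$ is Lipschitz, $|\psi|\le1$, $\psi$ has compact support in $(X(a)-1,X(b'))$, and $\psi\ge0$ on $(-\infty,X(a)]$. To get the last property, take the maximum with $-K(\,\cdot-X(a))_+$ for large $K$.

\emph{Step 2: discretization.} Put $X^n_t=\sum_{k<t}V_k-\sum_{k<s_n}V_k$. The \emph{response} to a function $\Psi$ is the sequence $\sum_{k\le t}\eta_kP_{k,t}\Psi(X^n_k)$. Let $\tilde m_t$ be the response to $\psi$. We claim that, given $\epsilon'>0$, a close enough approximation $\psi$ satisfies
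\begin{equation}\label{eq:gain}
\tilde m_t\ge-\epsilon'V_t\quad\text{for all }t,\qquad \sum_t\psi(X^n_t)\tilde m_t\le-2\delta
\end{equation}
for all large $n$. Note that $\tilde m_t/V_t$ is an average of past forces.

Before time $a$ the forces are at least $-o(1)$, and these indices contribute at most $\int_{-\infty}^{X(a)}|\psi|+o(1)$ to the sum. This is small. On $[a,b']$, $\tilde m_t/V_t$ converges uniformly to $M^{-1}\int\psi(X)\,dM$, which is close to $w/M$. To see this, integrate \eqref{eq:string} from a point of the block where $M$ is small, using $|p/\rho_0|\le1$ there. The contribution of these indices is therefore close to $\int\psi_0w\,d\sigma=-3\delta$. After $b'$ the force vanishes. This proves \eqref{eq:gain}.

\emph{Step 3: making the motion strictly forward.} Let $\bar m_t$ be the response to $e^{-|X|}$. In the average $\bar m_t/V_t$, the indices $k\le r$ have total weight $\prod_{r<k\le t}(1-\gamma_k/R_k)$. If $X^n_t-X^n_r>2\bar R$, then $\sum_{r<k\le t}\gamma_k>\bar R$ by \eqref{eq:avg}, and this weight is at most $1/e$. Hence
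\[
\bar m_t\ge\tfrac12e^{-2\bar R}V_te^{-|X^n_t|}.
\]
Also $\sum_t\bar m_t=\sum_t\gamma_te^{-|X^n_t|}\le C$, because the indices with $X^n_t$ in a unit interval have $\sum\gamma_t\le1+2\bar R$.

Let $\Psi=\psi+\epsilon e^{-|X|}$, $F^n_t=\Psi(X^n_t)$ and $m^n_t=\tilde m_t+\epsilon\bar m_t$. The added term changes the sum in \eqref{eq:gain} by at most $C\epsilon$, with $C$ independent of the approximation $\psi$. Fix $\epsilon\in(0,1]$ with $C\epsilon\le\delta$. Then take $\epsilon'$ so small that $\tilde m_t+\frac\epsilon2\bar m_t\ge0$ up to time $b'$. This inequality persists afterwards, since the forces are then positive. As $|\Psi'(X)|\le Ce^{-|X|}$, there are $L$ and $C$ such that, for all large $n$,
\begin{equation}\label{eq:cone}
0<m^n_t\le2V_t,\quad |F^n_{t+1}-F^n_t|\le Lm^n_t,\quad \sum_tm^n_t\le C,\quad \sum_tF^n_tm^n_t\le-\delta.
\end{equation}

\emph{Step 4: superposition.} For fixed $t$, both $F^n_t$ and $m^n_t$ tend to $0$ as $n\to\infty$. For fixed $n$, $F^n_t\to0$ as $t\to\infty$. By \eqref{eq:cone} and $V_t\to0$, we also have $\|m^n\|_{\ell^2}\to0$. We can therefore choose inductively a subsequence, again indexed by $n$, and indices $T_1<T_2<\cdots$ such that
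\[
\sum_n\|m^n\|_{\ell^2}<\infty,\qquad \sum_{j\ne n}\sum_t|F^j_t|m^n_t<\infty,\qquad \sum_n\sum_{t\notin[T_n,T_{n+1})}|F^n_t|m^n_t<\infty,
\]
and $X^n_{s_{n+1}}\to\infty$. Put $F_t=\sum_nF^n_t$ and $m_t=\sum_nm^n_t$. Then $m_t=\mu_tm_{t-1}+\eta_tF_t$ and $|F_{t+1}-F_t|\le Lm_t$. The sequence $F_t$ is bounded and does not tend to zero. Moreover $\sum m_t=\infty$, $\sum m_t^2<\infty$, and the partial sums of $\sum F_tm_t$ are bounded above.

Let $y_t=\sum_{k<t}m_k$. Define $f'$ by linear interpolation of $f'(y_t)=-F_t$, and bring it linearly to zero on the left of $y_1$. It is bounded and Lipschitz. Since $f(y_{t+1})-f(y_t)\ge-F_tm_t-Lm_t^2/2$, the function $f$ is bounded below. We have built a run whose errors $f'(y_t)-f'(x_t)$ are bounded by $L\lambda m_{t-1}$, and $f'(x_t)\not\to0$. By Lemma \ref{lem:err}, the schedule is not convergent.
\end{proof}

To treat (C4), we put the intervals of Definition \ref{def:res} in a normal form. On such an interval $I$, choose $\beta_j$ proportional to $P_{\min I,j}$ and put $\alpha_j=\eta_j/\beta_j$, scaled so that $\sum_I\alpha_j=\sum_I\beta_j=\sqrt{W(I)}$. Then $D(I',I'')=\sqrt{W(I)}\sum_{I'}(\beta_j-\alpha_j)$. If $\eta_t\to0$, it follows that, as $n\to\infty$,
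\begin{equation}\label{eq:normal}
\sum_I\beta_j\to T,\qquad \max_{k\in I}\Big|\sum_{j\in I,\,j\le k}(\alpha_j-\beta_j)\Big|\to0,\qquad \max_I(\alpha_j+\beta_j)\to0.
\end{equation}

\begin{theorem}[Characterization]\label{thm:char}
Let $\eta_t>0$, $\mu_t\in[0,1]$ and $\lambda\ge0$ be arbitrary.
\begin{itemize}
\item[(i)] The schedule is uniformly convergent if and only if (C1)--(C4) hold.
\item[(ii)] Every convergent schedule satisfies (C1)--(C3). A schedule that is not resonant is convergent if and only if (C1)--(C3) hold.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:suff} and Propositions \ref{prop:B}--\ref{prop:C}, it remains to show that \eqref{eq:bound} fails for a resonant schedule satisfying (C1) and (C2). Take $f(x)=Lx^2/2$ with $L=\pi^2/T^2$, use no noise, and start from $x_s=1$ at $s=\min I_1$. We show by induction that, for fixed $i$ and $n\to\infty$, the run enters $I_i$ with $|y|\to1$ and $p\to0$.

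On $I_i=[r,k]$ put $v_j=m_j/\beta_j$ and $v_{r-1}=p_r/(\beta_rh_r)$. Then
\[
v_j=v_{j-1}-L\alpha_j(y_j+\lambda\beta_jv_{j-1}),\qquad y_{j+1}=y_j+\beta_jv_j.
\]
Since $\beta_rh_r\ge\sum_{I_i}\beta_j$, we have $v_{r-1}\to0$. By \eqref{eq:normal}, Gronwall's inequality and the Arzel\`a--Ascoli theorem, the run converges to a solution of $\dot y=v$, $\dot v=-Ly$ on $[0,T]$, namely $\pm\cos(\pi\tau/T)$. So $|y_{k+1}|\to1$ and $v_k\to0$. Also $|p_{k+1}|\le h_k\beta_k|v_k|\to0$, because $h_k\beta_k\sum_{I_i}\alpha_j\le R_k$. Across the following gap, $z$ moves by $O(1/n)$ by Lemma \ref{lem:gron}. By \eqref{eq:avg}, $y$ and $p$ then move by $o(1)$, which completes the induction.

Finally, $\gamma_j\ge\alpha_j\sum_{l=j}^k\beta_l$, so
\[
\liminf_{n\to\infty}\sum_{j\in I_i}\gamma_jx_j^2\ge\int_0^T(T-\tau)\cos^2(\pi\tau/T)\,d\tau>0
\]
for every $i$. The left side of \eqref{eq:bound} is thus unbounded in $n$, while the right side equals $CL/2$.
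\end{proof}

Conditions (C3) and (C4) can often be checked by one of two simple tests.

\begin{corollary}\label{cor:test}
Assume (C1) and (C2). The conclusions of Theorem \ref{thm:suff} hold if either
\begin{itemize}
\item[(a)] $R_t\to0$, or
\item[(b)] $\eta_t\ge e^{c\sqrt{\eta_t}}\mu_t^2\eta_{t-1}$ for some $c>0$ and all large $t$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) We have $D(I,J)\ge-R_{\max I}$, which gives (C3). If the schedule were resonant, \eqref{eq:normal} would give splittings with $R_{\max I'}\ge\sum_{I'}\alpha_j\sum_{I''}\beta_j\to T^2/4$.

(b) Every term of $D(I,J)$ is nonnegative for late $I$, which gives (C3). In \eqref{eq:normal}, the ratio $\alpha_j/\beta_j$ is nondecreasing, so it tends to $1$ uniformly on the middle half of $I$, measured by $\sum\beta_j$. But its logarithm grows there by at least $c\sum\sqrt{\alpha_j\beta_j}\to cT/2$. So the schedule is not resonant.
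\end{proof}

\section{Examples}

The results are asymptotic, so we illustrate them by exact examples in place of numerical experiments. Each example holds for every $\lambda\ge0$.

\subsection{Momentum bounded away from one}

Let $\mu_t\le\bar\mu<1$ be otherwise arbitrary. Then $\eta_t\le\gamma_t\le\eta_t/(1-\bar\mu)$, and $\eta_t\to0$ implies $R_t\to0$. So the schedule is convergent if and only if \eqref{eq:RM} holds. For constant momentum, this removes the ratio condition from the theorem of \cite{Xu} and shows that its other two step size conditions cannot be weakened.

\subsection{Smooth decay and step decay}

Let $\mu_t=1-t^{-b}$ and $\eta_t=t^{-2b}$, where $1/2<b<1$. The Stolz theorem gives $h_t\sim t^b$ and $V_t\sim t^{-b}$. Hence $\gamma_t\sim t^{-b}$ and $R_t\to1$. Corollary \ref{cor:test}(b) applies with $c=1$, so the schedule is uniformly convergent.

Now round each $\eta_t$ down to a power of two. Both sequences remain monotone, and (C1) and (C2) still hold. Suppose that the step size drops from $\eta$ to $\eta/2$ at a large index $s$. Let $I$ and $J$ be the intervals of length $n=\lfloor s^b/10\rfloor$ on either side of the drop. The step size is constant on each, and $P_{k,j}\ge4/5$. Therefore
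\[
D(I,J)\le n^2\eta\Big(\frac58-\frac45\Big),
\]
which stays below a negative constant. Condition (C3) fails, so the rounded schedule is not convergent.

\subsection{Restarted momentum}

Divide the indices into epochs, the $i$th of length $i^2$. Let $\mu_t=0$ at the first index of each epoch and $\mu_t=1$ elsewhere. In epoch $i$ let $\eta_t=T_i^2/i^4$, where $T_i=1$ for odd $i$ and $T_i=q>0$ for even $i$. In this epoch, $\sum\gamma_t\ge T_i^2/2$, $\sum\gamma_t^2\le T_i^4/i^2$ and $R_t\le T_i^2$. Also $D(I,J)\in\{0,\infty\}$. So (C1)--(C3) hold. We claim that \emph{the schedule is convergent if and only if $q$ is irrational.}

An interval with $D^*(I)<\infty$ lies in one epoch and has $\sqrt{W(I)}=T_i|I|/i^2$. Any $j$ indices of that epoch have $\sum\gamma_t\ge\frac12(T_ij/i^2)^2$, so the gaps in Definition \ref{def:res} occupy a vanishing fraction of each epoch. Resonance therefore forces both $1$ and $q$ to be integer multiples of $T$. For irrational $q$, Theorem \ref{thm:suff} applies.

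For rational $q$, choose $L>0$ with $\sqrt L$ and $q\sqrt L$ in $\pi\mathbb N$, and let $f(x)=Lx^2/2$. Without noise, epoch $i$ is a first-order discretization of $\ddot y=-Ly$ on $[0,T_i]$, started at rest. It multiplies $y$ by $\cos(T_i\sqrt L)+O(i^{-2})=\pm1+O(i^{-2})$. Adding a random sign to the last gradient of one late epoch ensures $\E|y|>0$ at the start of the next. From then on $\E|f'(x_t)|$ stays bounded away from zero at the starts of the epochs.

\section{Conclusions}

We have characterized the step size and momentum schedules under which stochastic heavy ball, Nesterov and unified momentum methods keep both the last-iterate convergence and the gradient bound of SGD. The characterization needs \textit{i)} no regularity of the schedule, \textit{ii)} no convexity or coercivity, and \textit{iii)} no bound on the iterates. Three of its four conditions are necessary for last-iterate convergence alone. Two problems remain open: to decide last-iterate convergence for all resonant schedules, and to make explicit the constant in \eqref{eq:bound}, which we obtained by compactness and which may depend on the dimension.

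\end{document}
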